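# Smooth Generative Policies Do Not Escape Compounding Error: Sharp Lower Bounds for Imitation in Stable Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Simchowitz, Pfrommer and Jadbabaie (2025) proved that imitating a smooth expert in a stable control system can be exponentially harder than predicting its actions. Their main theorem requires the learned policy to be smooth and Markovian, with state-independent noise. Both state-dependent randomization and periodic switching defeat their construction.

We give a stable family on which neither prevents exponential compounding. From $n$ demonstrations, the expert's actions can be learned to error $\epsilon_n$. Yet every algorithm that returns an $M$-smooth generative policy incurs, with constant probability, execution error at least of order $\min\{\lambda^H\epsilon_n,\ \epsilon_n+1/M\}$ over horizon $H$. Here $\lambda>1$ can be any prescribed constant. The policy class includes smooth diffusion and flow samplers, mixture policies and softmax policies over discretized actions.

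Matching upper bounds show that the floor $1/M$ and our growth rate are sharp on this family. We also find the exact error exponent in a regime where randomization helps only partly, and we extend the lower bound to observation windows combined with action chunks.

## 1 Introduction

An imitation learner is trained on the states an expert visits and evaluated on the states it reaches itself. Simchowitz, Pfrommer and Jadbabaie [SPJ25] showed that with continuous actions this mismatch can amplify the training error exponentially, even when the system is stable both in open loop and under the expert. The amplified error reaches a floor that does not depend on the sample size.

Their theorem concerns *simple* policies, which add state-independent noise to a smooth function of the state. The restriction is needed for their example. They exhibit a smooth randomized policy, "benevolent gambler's ruin," and a smooth periodic policy, "action switching," that avoid the floor. They offer the former as informal evidence for the benefits of diffusion policies. This leaves a question open:

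> *Can a smooth policy avoid the error floor by randomizing or switching, or do these devices work only against particular systems?*

### 1.1 Contributions

**Contribution 1.** We prove the lower bound for smooth generative policies, with arbitrary latent distributions and any fixed period.

**Informal Version of Theorem 1.** *There is a stable family of fixed dimension, with training error $O(\epsilon_n)$, on which every learner of $M$-smooth generative policies suffers execution error $\Omega(\min\{2^H\epsilon_n,1/M\})$ with constant probability.*

The table compares this with earlier bounds. There $L$ is the Lipschitz constant of the policy's mean.

| | [SPJ25], Theorems 1–2 | [SPJ25], Theorem 3 | Theorem 1 below |
|---|---|---|---|
| Randomness | state-independent | anti-concentrated | any smooth sampler |
| Time dependence | none | none | periodic |
| Growth per step | $1.05$ | $1.05$ | any constant |
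| Error reached | $1/(ML^2)$ | $\epsilon_n^{1-\Omega(1)}$ | $1/M$ |
| Sense of the bound | constant probability | second moment | constant probability |

**Contribution 2.** We show that the bound is tight (Theorem 2). Our family has an uncertainty parameter $\Lambda$. For $\Lambda>2$, the optimal growth factor per step is $\Lambda$ for simple policies and $\Lambda/2$ for generative policies. At long horizons the optimal error is $\Theta(\epsilon_n+1/M)$ for both.

**Contribution 3.** For $1<\Lambda<2$, randomization removes the floor but does not recover the training rate. The optimal error is $\epsilon_n^{q_\star+o(1)}$ for an explicit $q_\star\in(0,1)$ (Theorem 3).

**Contribution 4.** A floor of order $1/M$ persists for generative policies that read several past states and execute several actions at once (Theorem 4). For this result the family depends on the window length and the policy's Lipschitz constant.

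### 1.2 Proof Intuition

Our system has one actuator, which pushes the state along an unknown direction $p$. The expert's action is constant along $p$, so it never reacts to its own pushes. The demonstrations are the same for every $p$, and a smooth policy that fits them must have a nonzero gradient. For some $p$, therefore, the learner does react to its own pushes, and it amplifies them.

Given finitely many candidates for $p$, a randomized policy can guess the right one and erase its error. We use a continuum of candidates, for which guessing improves the growth factor by only a factor of two.

### 1.3 Related Work

For discrete actions, compounding is at most polynomial in the horizon [RB10, FBM24]. In continuous control, positive results use derivatives of the expert [PZTM22], stabilizing low-level controllers [BJPST23], or quantization under stability and smoothness assumptions [CX26].

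The closest work is [SPJ25]. We adopt its problem formulation and three of its proof ideas: planting a regression problem at the first step, confining demonstrations to a subspace, and comparing two rollouts with shared randomness. Section 8.2 of that paper conjectures that its anti-concentration hypothesis can be dropped if smoothness is imposed on densities or through test functions. Theorem 1 confirms this, on a new family, for densities that are Lipschitz in the state in the $L^1$ norm.

Zhang et al. [ZPPMS25] prove that chunks that are long relative to the stability constants prevent compounding. Theorem 4 is consistent with this, since its system is slow relative to the chunk. Lazzati et al. [LSC+26] study chunked and delayed policies under Lipschitz dynamics. Their lower bound for Markov policies exhibits one policy with small training error and large execution error, whereas ours holds against every algorithm for the policy class.

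The factor $\Lambda/2$ is the logarithmic capacity of $[-\Lambda,\Lambda]$, and the potential theory behind it is classical [PS31, Ran95]. Altschuler and Parrilo [AP24] use the same property of the arcsine law to design random stepsizes. The ability of periodic control to stabilize finitely many plants goes back to [KPT85]. Logarithmic and moment criteria for random multipliers appear in [Kes73, RS17]. Our contribution is to show that these quantities govern nonlinear policies learned from demonstrations, up to an error level independent of $n$.

### 1.4 Organization

Section 2 fixes notation and Section 3 states the results. Section 4 gives the construction, and Section 5 discusses limitations. The appendices contain the remaining proofs.

## 2 Preliminaries

A system evolves by $x_{t+1}=f(x_t,u_t)$ from $x_1\sim D$. An *instance* is a pair $(\pi^\star,f)$ with a deterministic expert $\pi^\star$. A *family* is a set of instances with a common $D$. An algorithm knows the family, receives $n$ independent expert trajectories of length $H$, and returns a policy $\hat\pi$, possibly at random. It is *proper* if $\hat\pi$ is always one of the family's experts.

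A map is *$M$-smooth* if its derivative is $M$-Lipschitz. A family is *regular* if its experts and dynamics are $C^2$, uniformly Lipschitz and uniformly smooth, and its expert trajectories are uniformly bounded.

### 2.1 Compounding Error

The training error is
$$
\mathsf R_{\rm expert}(\hat\pi)=\sum_{t=1}^H\Big(\mathbb E_{\pi^\star}\,\mathbb E_{\hat u\sim\hat\pi(x_t)}\|\hat u-\pi^\star(x_t)\|^2\Big)^{1/2}.
$$
Execution is evaluated by $\mathrm{cost}=\sum_{t\le H}\tilde c(x_t,u_t)$, where $\tilde c$ is known, $1$-Lipschitz and $[0,1]$-valued. Our cost vanishes on expert trajectories, so the execution error is the learner's expected cost. Probabilities in the theorems are over the data, the algorithm and the rollout.

### 2.2 Control-Theoretic Stability

A map $f$ is *$(C,\rho)$-exponentially incrementally input-to-state stable* (E-IISS) if any two of its trajectories satisfy
$$
\|x_{t+1}-x'_{t+1}\|\le C\rho^t\|x_1-x_1'\|+C\sum_{i\le t}\rho^{t-i}\|u_i-u_i'\|.
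$$
We call a family *$(C,\rho)$-stable* if, for every instance, this holds for both $f$ and $(x,u)\mapsto f(x,\pi^\star(x)+u)$.

Throughout, $k\ge1$ and $s\ge2$ are fixed integers, and $\epsilon_n=n^{-s/k}$.

## 3 Main Results

### 3.1 Smooth Generative Policies

**Definition 3.1.** An *$M$-smooth generative policy* draws a fresh latent variable $z\sim\nu_x$ from a Polish space and plays $u=G(x,z)$, where:

1. $\mathrm{TV}(\nu_x,\nu_{x'})\le M\|x-x'\|$ for all $x,x'$;
2. each $G(\cdot,z)$ is $M(z)$-smooth, and $\mathbb E_{z\sim\nu_x}M(z)^2\le M^2$ for all $x$.

A policy of *period $\ell$* uses such a pair $(\nu^t,G^t)$ at time $t$, depending only on $t\bmod\ell$.

No bound is placed on the values or first derivatives of $G$. The definition covers the following policies.

- **Simple policies:** $G(x,z)=\bar\pi(x)+z$, with $\bar\pi$ being $M$-smooth and $\nu_x$ independent of $x$.
- **Gambler's ruin and action switching:** these are random and periodic linear maps, respectively.
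- **Diffusion and flow samplers** with finitely many steps, whose networks have bounded first and second derivatives. Here $z$ collects the sampling noise.
- **Softmax and energy-based policies** whose logits are $M/2$-Lipschitz in $x$. Here $G(x,z)=z$.
- **Gaussian mixtures** with Lipschitz weights and smooth means and scales.

### 3.2 Generative Policies Fail to Imitate Smooth Experts

For $\Lambda>1$ and $\Delta\in(0,1]$, Section 4 defines a family $\mathcal P(\Lambda,\Delta)$ and a cost. The parameter $\Delta$ affects only the initial distribution.

**Theorem 1.** *The family $\mathcal P(\Lambda,\Delta)$ has state dimension $k+2$. It is regular and $(C,3/4)$-stable, with constants depending only on $\Lambda$.*

*(a) A proper algorithm attains $\mathbb E\,\mathsf R_{\rm expert}\le C_{k,s}\,\epsilon_n$ on every instance, for all $n$ and $H$.*

*(b) Let $1<\lambda<\Lambda/2$ and $\ell\ge1$. There is $c=c(k,s,\Lambda,\lambda,\ell)>0$ such that the following holds whenever $n\ge1$, $M\ge1/\Delta$ and $H\ge\max\{2,\,2\log_2(M\Delta)\}$. For every algorithm returning $M$-smooth generative policies of period $\ell$, some instance satisfies*
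$$
\mathbb P\Big[\mathrm{cost}\ \ge\ c\min\big\{\lambda^H\epsilon_n,\ \epsilon_n+1/M\big\}\Big]\ \ge\ c .
$$

*(c) For algorithms returning simple policies, (b) holds for all $1<\lambda<\Lambda$.*

Taking $\Delta=1$ gives a single family for all $M$, $n$ and $\ell$. Taking $\Delta=1/M$ covers all $H\ge2$; the construction in [SPJ25] also tunes its initial distribution to $M$. With $\Lambda=5$ and $\lambda=2$, the regularity and stability constants are universal. The lower bound of [SPJ25] then follows, with $2$ in place of $1.05$ and $1/M$ in place of $1/(ML^2)$.

### 3.3 Matching Upper Bounds

**Theorem 2.** *Each guarantee below is attained by some algorithm on all instances of $\mathcal P(\Lambda,\Delta)$, for all $n$ and $H$. Constants depend only on $k,s,\Lambda,\lambda$.*

*(a) For any $M\ge1$, deterministic $M$-smooth policies attain $\mathbb E\,\mathrm{cost}\le C(\epsilon_n+1/M)$.*

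*(b) For any $\lambda>\max\{1,\Lambda/2\}$, there is $q>0$ such that $1$-smooth generative policies of period one attain*
$$
\mathbb E\,\mathrm{cost}\le C(\lambda^H\epsilon_n)^q,\qquad 
\mathbb P[\mathrm{cost}\ge K\lambda^H\epsilon_n]\le CK^{-q}\quad\text{for all }K>0 .
$$

*(c) Deterministic $1$-smooth policies attain $\mathbb E\,\mathrm{cost}\le C\Lambda^H\epsilon_n$.*

Fix $\Lambda>2$, $\Delta=1$ and $M$, and ask for execution error below a small multiple of $1/M$. By Theorems 1 and 2, the necessary and sufficient number of demonstrations as $H\to\infty$ is
$$
\Lambda^{(k/s+o(1))H}\ \text{ for simple policies},\qquad (\Lambda/2)^{(k/s+o(1))H}\ \text{ for generative policies}.
$$

To treat $1<\Lambda<2$, define
$$
\beta(q)=\Lambda\left(\frac{\Gamma(\frac{1+q}2)\,\Gamma(1-\frac q2)}{\sqrt\pi}\right)^{1/q},\qquad 0<q<1 .
$$
This function increases strictly from $\Lambda/2$ to $\Lambda$ (Lemma A.1).

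**Theorem 3.** *Fix $1<\Lambda<2$ and $M\ge1$, and let $q_\star$ solve $\beta(q_\star)=1$. Let $\mathsf M(n,H)$ be the minimax expected cost on $\mathcal P(\Lambda,1)$ over algorithms returning $M$-smooth generative policies of period one. Then*
$$
\sup_H\mathsf M(n,H)=\epsilon_n^{\,q_\star+o(1)}\qquad(n\to\infty).
$$

On this same family, simple policies have error $\Omega(1/M)$ at long horizons, by Theorem 1(c).

### 3.4 Lower Bounds for Windows and Chunks

**Definition 3.2.** An *$(\ell,L,M)$-window policy* has a chunk length $h\le\ell$. At each *decision time* $t=1,1+h,1+2h,\dots$, it reads $X_t=(x_t,\dots,x_{t-\ell+1})$, where $x_i:=x_1$ for $i<1$. It draws a fresh $z$ from a fixed law and plays $u_{t+j}=G_j(X_t,z)$ for $0\le j<h$. In the norm $\|X\|=\max_i\|x_i\|$, each $G_j(\cdot,z)$ is $L$-Lipschitz and each mean $\bar G_j=\mathbb E_zG_j(\cdot,z)$ is $M$-smooth.

Here only the mean has to be smooth.

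**Theorem 4.** *Fix $\ell,L\ge1$ and let $\eta=c_\circ/(\ell L^2)$, where $c_\circ$ is a small universal constant. There is a family of state dimension $k+2$ that is regular and $(C_\circ,1-\eta/2)$-stable, with $C_\circ$ and the regularity constants universal, and for which Theorem 1(a) holds.*

*There are $c,C>0$, depending only on $k,s,\ell,L$, such that the following holds for all $n,M\ge1$ and $H\ge C\log(2M)$. For every algorithm returning $(\ell,L,M)$-window policies, some instance satisfies*
$$
\mathbb P\big[\mathrm{cost}\ge c\min\{e^{\eta H}\epsilon_n,\ 1/M\}\big]\ge c .
$$

**Remark 3.3 (Some restriction on policies is necessary).** Our bounds give a positive floor at horizon $O(\log n)$. No regular stable family can force this against arbitrary time-dependent policies, as long as a Lipschitz deterministic $\hat\pi$ with training error $O(\epsilon_n)$ can be learned.

To see this, follow $\hat\pi$ for $T$ steps and then repeat the last action. Lipschitz continuity bounds the expected errors up to time $T$ by $C^T\epsilon_n$. Closed-loop stability, applied to the expert's trajectory and its one-step shift, shows that the expert's later actions move by $O(\rho^T)$. Open-loop stability then bounds the execution error by $O(H(C^T\epsilon_n+\rho^T))$. This is $O(H\epsilon_n^{\Omega(1)})$ for a suitable $T$.

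## 4 Proof Overview

Write the state as $x=(v,w)$, with $v=(a,b)\in\mathbb R^2$ and $w\in\mathbb R^k$. Let $\mathcal K=[0,k^{-1/2}]^k$. Let $\mathcal G$ consist of the $C^s$ functions on $\mathbb R^k$ that vanish outside $\mathcal K$ and whose derivatives of orders $0,\dots,s$ have operator norm at most one. Every $g\in\mathcal G$ has $g(0)=0$.

**Construction 4.1.** Fix $\rho\in[1/2,1)$, $\Delta\in(0,1]$ and a compact set $P\subset\{p\in\mathbb R^2:p_2\ne0\}$. For $p\in P$ and $g\in\mathcal G$, define
$$
\pi^\star(x)=a-\frac{p_1}{p_2}\,b+g(w),\qquad 
f(x,u)=\big(\rho v+p\,(u-\pi^\star(x)),\ 0\big),\qquad u\in\mathbb R .
$$
With probability $1/2$ the initial state is $(\Delta e_1,0)$, and we speak of a *tracking episode*. Otherwise it is $(0,w_1)$ with $w_1$ uniform on $\mathcal K$, and we speak of a *regression episode*. The stage cost is $\tilde c=\min\{1,|b|\}$.

The family $\mathcal P(\Lambda,\Delta)$ takes $\rho=1/2$ and
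$$
P=\{(\sigma\theta-\tfrac12,\ \sigma):\ |\theta|\le\Lambda,\ \tfrac12\le\sigma\le1\}.
$$
For this set, $\|p\|\le R:=\Lambda+2$.

**Lemma 4.2.** *Construction 4.1 is regular and $(C,\frac{1+\rho}2)$-stable. The constants depend only on upper bounds for $\|p\|$, $|p_1/p_2|$ and $\|p\|/(1-\rho)$. With $a_t^\star=\rho^{t-1}a_1$, every rollout satisfies*
$$
v_t=a^\star_te_1+y_tp,\qquad y_1=0,\qquad y_{t+1}=\rho y_t+u_t-a_t^\star-g(w_t). \tag{1}
$$
*The law of the demonstrations does not depend on $p$, and the expert's cost is zero.*

*Proof.* Let $B$ be the product of the column $p$ and the row $(1,-p_1/p_2)$. Then $B^2=0$, and the open-loop dynamics are $v\mapsto(\rho I-B)v+pu-pg(w)$. We have
$$
\|(\rho I-B)^t\|\le\rho^t+t\rho^{t-1}\|B\|\le C\big(\tfrac{1+\rho}2\big)^t .
$$
Since $g$ is $1$-Lipschitz and $w$ resets to zero, $f$ is E-IISS. The closed loop is $(v,w)\mapsto(\rho v+pu,0)$, which is also E-IISS.

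Equation (1) follows by induction from $\pi^\star(ae_1+yp,w)=a+g(w)$. Under the expert, $y_t\equiv0$. This gives the last claim and the boundedness of expert trajectories. The Lipschitz and smoothness bounds are immediate from the formulas. ∎

Put $S=\sum_{t\le H}|y_t|$. Since $b_t=p_2y_t$,
$$
\min\{1,|p_2|S\}\le\mathrm{cost}\le|p_2|S. \tag{2}
$$

**Remark 4.3.** To obtain actions in $\mathbb R^{k+2}$, as in [SPJ25], append $k+1$ inputs that the dynamics ignore.

### 4.1 Overview of the Proof Techniques

In a regression episode, statistical error forces $|y_2|\gtrsim\epsilon_n$ with constant probability. Let $J=(J^a,J^b)$ be the sampler's gradient in $v$ at the origin. Near the origin, each later step multiplies perturbations of $y$ by approximately
$$
m=\tfrac12+J\cdot p=\sigma(\theta+J^b)+(J^a-1)p_1 . \tag{3}
$$

**Tracking constrains the gradient.** A policy with small cost on tracking episodes has $J^a\approx1$ for most latents. When $\theta$ has the arcsine law, the mean of $\log|\theta+J^b|$ is at least $\log(\Lambda/2)$, whatever the law of $J^b$.

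**Small multipliers are rare.** A single step with $m\approx0$ could erase all earlier growth, and a constant fraction of the latents is unconstrained. Each latent defines a line $\{p:m=0\}$. Applying the Hardy–Littlewood inequality to the average of these lines shows that, for most $p$, $\mathbb P[|m|\le\tau]=O(\tau)$ at all scales $\tau$ simultaneously.

**Nonlinear effects are charged to the cost.** It follows that linearization fails at time $t$ with probability $O(M|y_t|)$. The total failure probability is $O(MS)$, with no factor of $H$. This is what produces the floor $1/M$.

## 5 Discussion

State-dependent randomization and periodic switching do not remove the error floor for smooth policies. On our family, randomization halves the growth factor and no smooth generative policy does better.

The results have several limits.

- The upper bounds establish sharpness on our family and are not guarantees for every stable system.
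- Unlike the systems of [SPJ25], ours are not one-step controllable.
- The proof of Theorem 1 uses the additivity of the cost.
- Definition 3.1 does not contain every anti-concentrated policy with a smooth mean, so Theorem 3 of [SPJ25] is not a special case of ours.
- The windows in Theorem 4 contain states but not past actions.

We do not know whether the family in Theorem 4 can be chosen independently of $L$ when the sampler itself is smooth.

## References

- [AP24] J. Altschuler, P. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790.
- [BJPST23] A. Block, A. Jadbabaie, D. Pfrommer, M. Simchowitz, R. Tedrake. Provable guarantees for generative behavior cloning. arXiv:2307.14619.
- [CX26] H. Cao, T. Xie. Understanding behavior cloning with action quantization. arXiv:2603.20538.
- [FBM24] D. Foster, A. Block, D. Misra. Is behavior cloning all you need? NeurIPS 2024.
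- [Kes73] H. Kesten. Random difference equations and renewal theory for products of random matrices. Acta Math. 131, 1973.
- [KNS22] D. Krieg, E. Novak, M. Sonnleitner. Recovery of Sobolev functions restricted to iid sampling. Math. Comp. 91, 2022.
- [KPT85] P. Khargonekar, K. Poolla, A. Tannenbaum. Robust control of linear time-invariant plants using periodic compensation. IEEE Trans. Automat. Control 30, 1985.
- [LSC+26] F. Lazzati, K. Stachowicz, W. Chen, A. M. Metelli, A. Wagenmaker, S. Levine. Why does action chunking improve behavioral cloning performance in robotic control? arXiv:2608.02547.
- [PS31] G. Pólya, G. Szegő. Über den transfiniten Durchmesser (Kapazitätskonstante) von ebenen und räumlichen Punktmengen. J. Reine Angew. Math. 165, 1931.
- [PZTM22] D. Pfrommer, T. Zhang, S. Tu, N. Matni. TaSIL: Taylor series imitation learning. NeurIPS 2022.
- [Ran95] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge, 1995.
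- [RB10] S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. AISTATS 2010.
- [RS17] G. Ranade, A. Sahai. Control capacity. arXiv:1701.04187.
- [Rud87] W. Rudin. *Real and Complex Analysis*, third edition. McGraw-Hill, 1987.
- [SPJ25] M. Simchowitz, D. Pfrommer, A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. COLT 2025; arXiv:2503.09722.
- [ZPPMS25] T. Zhang, D. Pfrommer, C. Pan, N. Matni, M. Simchowitz. Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control. arXiv:2507.09061.

# Appendix

## A Technical Tools

### A.1 Equalizing Distributions

For $0\le q<1$, let $\mu_q$ be the law on $[-\Lambda,\Lambda]$ with density proportional to $(\Lambda^2-\theta^2)^{-(1+q)/2}$. Thus $\mu_0$ is the arcsine law.

**Lemma A.1** (classical [PS31, Ran95]). *For $|z|\le\Lambda$ and $0<q<1$,*
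$$
\mathbb E_{\theta\sim\mu_0}\log|\theta+z|=\log(\Lambda/2),\qquad \mathbb E_{\theta\sim\mu_q}|\theta+z|^q=\beta(q)^q .
$$
*The function $\beta$ increases strictly from $\Lambda/2$ to $\Lambda$.*

*Proof.* The first identity is the standard formula for the equilibrium potential of an interval. For the second, scale to $\Lambda=1$ and set $\varkappa=(1+q)/2$. For $|x|<1$, substitute $\theta=(x+t)/(1+xt)$, symmetrize in $t$, and put $\tau=t^2$. This gives
$$
\int_{-1}^1\frac{|\theta-x|^q\,d\theta}{(1-\theta^2)^{\varkappa}}
=(1-x^2)^{\varkappa}\int_0^1\frac{\tau^{\varkappa-1}(1-\tau)^{-\varkappa}}{1-x^2\tau}\,d\tau
=\Gamma(\varkappa)\Gamma(1-\varkappa),
$$
by Euler's hypergeometric integral. The endpoints follow by continuity. Now divide by the total mass $\sqrt\pi\,\Gamma(1-\varkappa)/\Gamma(1-q/2)$.

By strict log-convexity of $\Gamma$, the function $q\log(\beta(q)/\Lambda)$ is strictly convex. It vanishes at $0$ and $1$ and has derivative $-\log2$ at $0$. The last claim follows. ∎

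### A.2 Small Multipliers

**Lemma A.2.** *Let $Q$ be an absolutely continuous probability measure on $\{p\in\mathbb R^2:\|p\|\le R\}$, and let $\alpha>0$. There is $K=K(Q,R,\alpha)$ with the following property. For any random pair $(J,W)\in\mathbb R^2\times[1,\infty)$ with $\mathbb EW^2\le4$, all $p$ outside a set of $Q$-measure at most $\alpha$ satisfy*
$$
\mathbb P\big[\,|\tfrac12+J\cdot p|\le W\tau\,\big]\le K\tau\qquad\text{for all }\tau>0. \tag{4}
$$

*Proof.* Let $\mathcal L_J=\{p:\frac12+J\cdot p=0\}$, which is a line or is empty. Write $\mathcal B(p,r)$ for an open disc, and define
$$
\mu(E)=\mathbb E\big[W^2\,\mathrm{length}(\mathcal L_J\cap E\cap\mathcal B(0,3R))\big].
$$
This measure has mass at most $24R$. Let $\mu^*(p)=\sup_r\mu(\mathcal B(p,r))/(\pi r^2)$. The Hardy–Littlewood inequality [Rud87, Theorem 7.4] states that $\{\mu^*>A\}$ has area at most $9\mu(\mathbb R^2)/A$. By absolute continuity, some $A=A(Q,R,\alpha)$ makes the $Q$-measure of this set at most $\alpha$.

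Fix $p$ with $\|p\|\le R$ and $\mu^*(p)\le A$, and put $m=\frac12+J\cdot p$. If $|m|\le\tau<1/4$, then $\|J\|\ge1/(4R)$, so $p$ is within $4R\tau$ of $\mathcal L_J$. The line then meets $\mathcal B(p,8R\tau)\subset\mathcal B(0,3R)$ in a segment of length at least $8R\tau$. Hence
$$
\mathbb E\big[W^2\mathbf 1\{|m|\le\tau\}\big]\le\frac{\mu(\mathcal B(p,8R\tau))}{8R\tau}\le 8\pi RA\,\tau .
$$
For $\tau\ge1/4$ the left side is at most $16\tau$. It is therefore at most $K_0\tau$ for all $\tau$, where $K_0=\max\{16,8\pi RA\}$. Splitting according to $2^j\le W<2^{j+1}$ gives
$$
\mathbb P[|m|\le W\tau]\le\sum_{j\ge0}4^{-j}K_02^{j+1}\tau=4K_0\tau. \qquad∎
$$

### A.3 The Regression Problem

The rate in the next lemma is known [KNS22]. We include a proof for our class.

**Lemma A.3.** *Let $\hat g\in\mathcal G$ agree with $g$ at the sampled points. Then $\mathbb E|\hat g(w)-g(w)|^2\le C_{k,s}\,\epsilon_n^2$ for each $w\in\mathcal K$.*

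*Proof.* On the unit cube, the gradient of a polynomial of degree less than $s$ is bounded by a constant times its supremum. Hence there is $N=N(k,s)$ such that, on any cube, this supremum is at most twice the maximum modulus over any set meeting all $N^k$ congruent subcubes.

Consider a dyadic subcube of $\mathcal K$ of generation $j$ that contains $w$. Suppose each of its $N^k$ subcubes contains a sample. Applying the previous paragraph to a Taylor polynomial of $\hat g-g$ gives $|\hat g(w)-g(w)|\le C2^{-js}$. The supposition fails with probability at most $N^k\exp(-n2^{-jk}N^{-k}/2)$. Since $|\hat g-g|\le2$,
$$
\mathbb E|\hat g(w)-g(w)|^2\le C\sum_{j\ge0}2^{-2js}e^{-cn2^{-jk}}\le C'n^{-2s/k}. \qquad∎
$$

Each regression episode reveals the pair $(w_1,g(w_1))$. The expert with parameters $\hat g$ and any fixed $\hat p\in P$ errs on expert trajectories only at the first step of such episodes, where its error is $\hat g-g$. This proves Theorem 1(a) and its counterpart in Theorem 4.

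Now fix a policy, $p\in P$, $w_1\in\mathcal K$ and $\gamma>0$. Let $S^0$ denote $S$ in a tracking episode. Let $y_t^\pm$ and $S^\pm$ refer to the episode started at $(0,w_1)$ when $g(w_1)=\pm\gamma$. By (1), their laws depend on nothing else about $g$.

**Lemma A.4.** *There is $c_0=c_0(k,s)>0$ with the following property. Let $\gamma\le c_0\epsilon_n$, and let $Q$ be a prior on $P$. Suppose that every policy an algorithm can return satisfies, for every $w_1$,*
$$
\mathbb E_{p\sim Q}\Big[\mathbb P[S^0\ge r]+\mathbb P[S^+\ge r]+\mathbb P[S^-\ge r]\Big]\ge\alpha. \tag{5}
$$
*Then $\mathbb P[S\ge r]\ge2^{-k-3}\alpha$ on some instance.*

*Proof.* Divide $\mathcal K$ into $\lceil(2n)^{1/k}\rceil^k$ congruent cells. In each cell, place a smooth bump equal to $\gamma$ on the concentric cube of half the side. Let $g$ be the sum of these bumps with independent fair signs. For small $c_0$ we have $g\in\mathcal G$. Draw $p\sim Q$ independently.

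Condition on the data and the returned policy. At least half the cells contain no sample. The signs of those cells are still fair, and $p$ is independent of them with law $Q$.

The test episode is a tracking episode with probability $1/2$. With probability at least $2^{-k-2}$, it is a regression episode that starts in the central cube of an unsampled cell. In that case $S$ is distributed as $S^+$ or $S^-$ with equal probability. Thus (5) bounds the prior average of $\mathbb P[S\ge r]$ from below by $2^{-k-3}\alpha$. ∎

We always couple the $\pm$ rollouts so that they share their first action. Then
$$
\delta_t:=y^-_t-y^+_t\quad\text{satisfies}\quad\delta_2=2\gamma. \tag{6}
$$
In particular, every policy satisfies (5) with $r=\gamma$ and $\alpha=1$.

## B Proof of Theorem 1

It remains to prove (b) and (c). Fix an $M$-smooth generative policy of period $\ell$. Let $z_t\sim\nu_0^t$ be independent latents drawn *at the origin*, and define
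$$
J_t=\nabla_vG^t(0,z_t),\qquad W_t=1+M^t(z_t)/M,\qquad m_t=\tfrac12+J_t\cdot p ,
$$
where $M^t(z)$ is the smoothness constant of $G^t(\cdot,z)$. Let $Z_t$ be the point of $[-\Lambda,\Lambda]$ nearest to $J^b_t$. The laws of these variables are $\ell$-periodic, and $\mathbb EW_t^2\le4$.

### B.1 Tracking Constrains the Gradient

**Lemma B.1.** *For each $\zeta>0$ there are $c_1>0$ and $C_1\ge3$, depending only on $\zeta,\Lambda,\ell$, with the following property. Let $M\ge1/\Delta$, $H\ge\log_2(M\Delta)+C_1$ and $r\le c_1/M$. Suppose that $\mathbb P[S^0\ge r]\le c_1$ for some $p^0\in P$. Then for each $t$ there is an event $\mathcal A_t$, determined by $z_t$ and of probability at least $1-\zeta$, on which*
$$
|m_t|\ge\sigma|\theta+Z_t|-\zeta\qquad\text{for all }p\in P. \tag{7}
$$

*Proof.* Let $\omega\in(0,1/2]$ be small, and fix a residue class modulo $\ell$. Since $a_t^\star=\Delta2^{1-t}$, this class contains a time $t$ with
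$$
\bar a:=a^\star_t\in(2^{-\ell}\omega/M,\ \omega/M].
$$
Put $\bar a'=a^\star_{t+\ell}\le\bar a/2$. Choose $C_1$ so that $t+\ell+1\le H$, and choose $c_1\le\omega$ so that $Rr\le\omega\bar a/4$. We drop the index $t$ from $G,\nu,J,W,Z,m$.

On $\{S^0<r\}$, equation (1) gives $|y_t|<r$ and $|u_t-\bar a|<r$. Averaging over $x_t$, we find a deterministic state $x=(\bar ae_1+yp^0,0)$ with $|y|<r$ such that
$$
\mathbb P_{z\sim\nu_x}\big[|G(x,z)-\bar a|<r\big]\ge1-\omega .
$$
Since $\|x\|\le2\omega/M$, the same event has probability at least $1-3\omega$ under $\nu_0$. Time $t+\ell$ likewise gives a state $x'$ with target $\bar a'$.

Let $\mathcal A$ be the intersection of these two events with $\{W\le2/\sqrt\omega\}$. It has $\nu_0$-probability at least $1-7\omega$. As $\|x-x'\|\le2\bar a$, on $\mathcal A$ we have
$$
|G(x,z)-G(x',z)-\nabla G(0,z)\cdot(x-x')|\le\frac{2M}{\sqrt\omega}\cdot\frac{2\omega}M\cdot2\bar a=8\sqrt\omega\,\bar a .
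$$
Therefore
$$
(\bar a-\bar a')\,|J^a-1|\le2r+2Rr\|J\|+8\sqrt\omega\,\bar a ,
$$
so $|J^a-1|\le17\sqrt\omega+\omega\|J\|$. Using $\|J\|\le1+|J^a-1|+|J^b|$, we obtain
$$
|J^a-1|\le36\sqrt\omega+2\omega|J^b| .
$$
Put $\chi=(|J^b|-\Lambda)_+$. For $|\theta|\le\Lambda$ we have $|\theta+J^b|=|\theta+Z|+\chi$. By (3),
$$
|m|\ge\sigma|\theta+Z|+\chi/2-R\big(36\sqrt\omega+2\omega\Lambda+2\omega\chi\big).
$$
It suffices to choose $\omega$ with $4R\omega\le1$, $R(36\sqrt\omega+2\omega\Lambda)\le\zeta$ and $7\omega\le\zeta$. The same set of latents serves for all times in the residue class. ∎

### B.2 Coupling the Two Rollouts

For $t\ge2$, the two rollouts are at $x_t^\pm=(y_t^\pm p,0)$. Put $N_t=|y_t^+|+|y_t^-|$.

At time $t$, first draw $z_t\sim\nu^t_0$ independently of the past. Given $z_t$, draw each rollout's latent from a maximal coupling of $\nu_0^t$ with $\nu^t_{x_t^\pm}$. Each rollout then has its correct law. Let $\mathcal C_t$ be the event that both latents equal $z_t$. Definition 3.1 gives
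$$
\mathbb P[\mathcal C_t^c\mid\text{past}]\le RMN_t. \tag{8}
$$
By (1) and the mean value theorem,
$$
|\delta_{t+1}|\ge\big(|m_t|-R^2MW_tN_t\big)\,|\delta_t|\qquad\text{on }\mathcal C_t. \tag{9}
$$

### B.3 The Compounding Error Argument

**Step 1: the prior.** Define $\kappa>0$ by $\Lambda/2=\lambda e^{5\kappa}$. Under $Q$, draw $\theta\sim\mu_0$ and, independently, $\sigma$ uniformly from $[\max\{1/2,e^{-\kappa}\},1]$. The resulting law of $p$ is absolutely continuous. Define
$$
U(\theta)=\frac1\ell\sum_{t=1}^\ell\mathbb E\log|\theta+Z_t| .
$$
Then $U\le\log(2\Lambda)$, and Lemma A.1 gives $\mathbb E_QU=\log(\Lambda/2)$. Markov's inequality for $\log(2\Lambda)-U$ yields
$$
Q[U\ge\log\lambda+4\kappa]\ \ge\ 2\alpha_0:=\frac{\kappa}{\kappa+\log4}. \tag{10}
$$
Apply Lemma A.2 with $\alpha=\alpha_0/\ell$ to each of the $\ell$ laws of $(J_t,W_t)$. Call $p$ *hard* if it satisfies the event in (10) and satisfies (4) for every $t$. The hard set depends on the policy, but its $Q$-measure is at least $\alpha_0$, and $K$ does not depend on the policy.

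**Step 2: the constants.** For hard $p$, let
$$
X_t=\log\min\{|m_t|,2\Lambda\},\qquad Y_t=\log(2\Lambda)-X_t\ge0 .
$$
By (4), $\mathbb P[Y_t>u]\le2\Lambda Ke^{-u}$ for $u\ge0$. Hence $\mathbb EY_t^2$ and $\mathbb Ee^{-X_t/2}$ are at most a constant $V=V(K,\Lambda)$. Choose $\zeta$ with $\sqrt\zeta\,(V+\sqrt V)\le\kappa$, and take $c_1,C_1$ from Lemma B.1.

Assume for now that $H\ge\log_2(M\Delta)+C_1$, and let $r\le c_1/M$. If $\mathbb P[S^0\ge r]>c_1$ for every $p$, then (5) holds with $\alpha=c_1$. We may therefore assume that (7) holds. Fix a hard $p$.

**Step 3: growth of the linearization.** We claim that
$$
\log(\sigma|\theta+Z_t|)\le X_t+\sqrt\zeta\,e^{-X_t/2}+Y_t\mathbf 1_{\mathcal A_t^c}.
$$
On $\mathcal A_t$, this follows from $\sigma|\theta+Z_t|\le e^{X_t}+\zeta$ and $\log(1+u)\le\sqrt u$. Off $\mathcal A_t$, the left side is at most $\log(2\Lambda)=X_t+Y_t$.

Take expectations, apply Cauchy–Schwarz to the last term, and average over a period. This gives
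$$
\frac1\ell\sum_{t=1}^\ell\mathbb EX_t\ge\log\sigma+U(\theta)-\kappa\ge\log\lambda+2\kappa .
$$
Put $T=H-2$. The means $\mathbb EX_t$ differ from one another by at most $\sqrt V$, so
$$
\sum_{t=2}^{H-1}\mathbb EX_t\ge T(\log\lambda+2\kappa)-\ell\sqrt V .
$$
The $X_t$ are independent with variance at most $V$. By Chebyshev's inequality, their sum falls $\kappa T+V/\kappa$ below its mean with probability at most $TV/(\kappa T+V/\kappa)^2\le1/4$. With $c_2=\exp(-\ell\sqrt V-V/\kappa)$, we conclude that
$$
\mathbb P\Big[\prod_{t=2}^{H-1}|m_t|\ge c_2(\lambda e^\kappa)^T\Big]\ge\frac34 . \tag{11}
$$

**Step 4: the nonlinear terms.** Call step $t$ *faulty* if $\mathcal C_t$ fails or $R^2MW_tN_t>(1-e^{-\kappa})|m_t|$. At any other step, (9) gives $|\delta_{t+1}|\ge e^{-\kappa}|m_t||\delta_t|$.

The variable $N_t$ is determined by the past, and $z_t$ is independent of the past. So (4) and (8) give
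$$
\mathbb P[t\text{ is faulty}\mid\text{past}]\le C_2MN_t,\qquad C_2=R+\frac{KR^2}{1-e^{-\kappa}} .
$$
Let $\mathcal F$ be the event that some step $t$ with $N_2+\dots+N_t<2r$ is faulty. Then
$$
\mathbb P[\mathcal F]\le C_2M\ \mathbb E\sum_tN_t\mathbf 1\{N_2+\dots+N_t<2r\}\le2C_2Mr. \tag{12}
$$

**Step 5: conclusion.** Take $\gamma=c_0\epsilon_n$ and
$$
r=\min\Big\{\frac{c_1}M,\ \frac1{8C_2M},\ c_2\lambda^T\gamma\Big\}.
$$
By (11) and (12), with probability at least $1/2$ the event in (11) occurs and $\mathcal F$ does not. Suppose that in addition $S^+<r$ and $S^-<r$. Then none of the steps $2,\dots,H-1$ is faulty, so by (6),
$$
2r>N_H\ge|\delta_H|\ge2c_2\lambda^T\gamma\ge2r,
$$
a contradiction. Hence $\mathbb P[S^+\ge r]+\mathbb P[S^-\ge r]\ge1/2$ for every hard $p$.

Thus every policy satisfies (5) with $\alpha=\min\{c_1,\alpha_0/2\}$. Lemma A.4 and (2) give, on some instance, cost at least $c\min\{\lambda^H\epsilon_n,1/M\}$ with probability at least $c$. The observation after (6) gives the same statement with threshold $c\epsilon_n$. Using the larger of the two thresholds proves (b) when $H\ge\log_2(M\Delta)+C_1$.

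If this last inequality fails, the hypothesis $H\ge2\log_2(M\Delta)$ forces $H<2C_1$. Then $\lambda^H$ is bounded, and the threshold $c\epsilon_n$ suffices.

For (c), define $\kappa$ instead by $\Lambda=\lambda e^{5\kappa}$. For a simple policy, $Z_t$ is a constant $Z$. We have $U(\theta)\ge\log\lambda+4\kappa$ whenever $|\theta|\ge e^{-\kappa}\Lambda$ and $\theta Z\ge0$. So (10) holds with $2\alpha_0=\mu_0([e^{-\kappa}\Lambda,\Lambda])$, and the rest of the proof is unchanged. ∎

## C Proofs of Theorems 2 and 3

Let $\hat g$ be the estimator of Lemma A.3. It is $1$-smooth and satisfies $\hat g(0)=0$.

### C.1 Proof of Theorem 2

**(a)** Fix a $C^\infty$ function $\psi$ that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$. Let
$$
\varphi(a,b)=a\,(1-\psi(a))\,\psi(2Rb/a),
$$
understood to be zero for $|a|\le1/2$. This function is supported in the cone $2R|b|\le|a|$ and is homogeneous of degree one for $|a|\ge1$. Its first two derivatives are therefore bounded by a constant $C_3$.

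Set $\tau=C_3/M$ and play
$$
u=\tau\varphi(v/\tau)+\hat g(w).
$$
The Hessian is block diagonal, so this policy is $M$-smooth. The first term is $C_3$-Lipschitz. It equals $a$ when $b=0$ and $a\ge\tau$. It vanishes on the line spanned by any $p\in P$, since $2R|p_2|\ge|p_1|$.

In a regression episode, $y_2=\hat g(w_1)-g(w_1)$ and all later actions are zero. Hence $S\le2|y_2|$. In a tracking episode, the policy agrees with the expert while $a_t^\star\ge\tau$. Afterwards $|u_t|\le C_3a_t^\star$, because $v_t$ is within $a_t^\star$ of the line spanned by $p$. By (1),
$$
S\le2\sum_t|u_t-a_t^\star|\le4(C_3+1)\tau .
$$
Now apply (2) and Lemma A.3.

**(b)** Play $u=a+zb+\hat g(w)$ with $z\sim\mu_q$. Tracking episodes are reproduced exactly. In regression episodes, $y_{t+1}=\sigma(\theta+z_t)y_t$ for $t\ge2$. Both $\mathrm{cost}$ and $\mathrm{cost}^q$ are at most $\sum_t|y_t|^q$. Lemmas A.1 and A.3 therefore give
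$$
\max\{\mathbb E\,\mathrm{cost},\ \mathbb E\,\mathrm{cost}^q\}\le C\epsilon_n^q\sum_{j=0}^{H-2}\beta(q)^{qj}. \tag{13}
$$
Choose $q$ with $\beta(q)\le\lambda$ and apply Markov's inequality.

**(c)** Use the same policy with $z=0$. Then $|y_t|\le\Lambda^{t-2}|y_2|$. ∎

### C.2 Proof of Theorem 3

For $q<q_\star$ we have $\beta(q)<1$, so (13) gives $\mathsf M(n,H)\le C_q\epsilon_n^q$ for all $H$.

Now fix $q\in(q_\star,1)$. We show that $\mathsf M(n,H)\ge c\epsilon_n^q$ for $H\ge C\log(2n)$, with constants that may depend on $q$ and $M$.

Write $\beta(q)^q=1+3\kappa$. Under $Q$, take $\sigma=1$ and $\theta\sim\mu_q$. Fix a policy, and use the notation and coupling of Appendix B. The function $U_q(\theta)=\mathbb E|\theta+Z_t|^q$ is at most $4$. By Lemma A.1 its $Q$-mean is $1+3\kappa$, so
$$
Q[U_q\ge1+2\kappa]\ge\kappa/4 .
$$
Choose $\zeta$ with $(2\zeta)^q+12\zeta\le\kappa$. Choose a constant $r\le c_1/M$ with $2RMr\le\zeta$ and $4R^2Mr\le\zeta^{3/2}$. Put $\gamma=\min\{c_0\epsilon_n,r\}$. As in Step 2 of Appendix B.3, either (5) holds with $\alpha=c_1$, or (7) holds. Assume the latter, and fix $\theta$ with $U_q(\theta)\ge1+2\kappa$.

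Let $\tau$ be the first time $t\ge2$ with $N_t\ge2r$. For $2\le t<\tau$, define
$$
\tilde m_t=(|\theta+Z_t|-2\zeta)_+\ \mathbf 1\big\{\mathcal A_t\cap\mathcal C_t\cap\{W_t\le2/\sqrt\zeta\}\big\}\in[0,4].
$$
By (7) and (9), $|\delta_{t+1}|\ge\tilde m_t|\delta_t|$. The indicator vanishes with conditional probability at most $3\zeta$. Since $(x-y)_+^q\ge x^q-y^q$ for $x,y\ge0$,
$$
\mathbb E[\tilde m_t^q\mid\text{past}]\ge U_q(\theta)-(2\zeta)^q-12\zeta\ge1+\kappa .
$$
For $t\le\tau$, let $D_t=2\gamma\prod_{i=2}^{t-1}\tilde m_i$. Then $D_t\le|\delta_t|<2r$ for $t<\tau$, and $D_\tau\le8r$. The process $(1+\kappa)^{2-t}D_t^q$, stopped at $\tau$, is a submartingale. Hence
$$
(2\gamma)^q\le(8r)^q\big(\mathbb P[\tau\le H]+(1+\kappa)^{2-H}\big).
$$
For $H\ge C\log(2n)$, this gives $\mathbb P[\tau\le H]\ge\frac12(\gamma/4r)^q$.

If $\tau\le H$, then $\max\{S^+,S^-\}\ge r$. So in either case (5) holds with $\alpha\ge c\epsilon_n^q$. Lemma A.4 and (2) complete the proof. ∎

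## D Proof of Theorem 4

Use Construction 4.1 with
$$
\rho=1-\eta,\qquad \Delta=1,\qquad P=\{\eta(8,1),\ \eta(8,-1)\}.
$$
Then $\|p\|\le9\eta$, and Lemma 4.2 gives regularity and stability with universal constants. Let $Q$ be uniform on $P$, and set
$$
\gamma=c_0\epsilon_n,\qquad r=\min\{\eta/(40M),\ e^{\eta H}\gamma/8\}.
$$
Fix a window policy. By Lemma A.4 and (2), it suffices to prove (5) with $\alpha=1/(20L)$. We may assume that $\mathbb P[S^0\ge r]\le1/(20L)$ for some $p$, since otherwise (5) is immediate.

Below, $O(\cdot)$ hides universal constants. We write $[v]$ for the window whose entries all equal $(v,0)$.

**Step 1: the response to a constant window.** Since $\eta\ell$ is small and $H\ge C\log(2M)$, there are decision times $\ell<t<t'\le H-\ell$ with
$$
\bar a:=a_t^\star\in\Big[\frac1{40M},\frac1{20M}\Big],\qquad \bar a':=a^\star_{t'}\in[\bar a/4,\ \bar a/2].
$$
Note that $r\le\eta\bar a$. On $\{S^0<r\}$, equation (1) shows that $X_t$ is within $O(\eta\ell\bar a)$ of $[\bar ae_1]$. It also shows that the next $h$ actions are within $O(\eta\ell\bar a)$ of $\bar a$. By Lipschitz continuity, with probability at least $1-1/(20L)$ over $z$,
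$$
G_j([\bar ae_1],z)=\bar a+O(\eta\ell L\bar a)\qquad\text{for all }j<h .
$$
The same holds with $\bar a'$ in place of $\bar a$. Hence the slope
$$
\frac{G_j([\bar ae_1],z)-G_j([\bar a'e_1],z)}{\bar a-\bar a'}
$$
equals $1+O(\eta\ell L)$ with probability at least $1-1/(10L)$. It is always at least $-L$, so its mean is at least $4/5-O(\eta\ell L)$. By smoothness of $\bar G_j$, this mean differs from $\nabla\bar G_j(0)[e_1]$ by at most $M\bar a\le1/20$. For small $c_\circ$ we obtain $\nabla\bar G_j(0)[e_1]\ge1/2$ for all $j$.

The two elements of $P$ have average $8\eta e_1$. One of them therefore satisfies
$$
\sum_{j<h}\nabla\bar G_j(0)[p]\ge4\eta h. \tag{14}
$$
Fix this $p$, and run the $\pm$ rollouts with the same latents.

**Step 2: the difference varies slowly.** The two states agree at times $i\le1$ and differ by $(\delta_ip,0)$ afterwards. We claim that
$$
\delta_t>0\quad\text{and}\quad|\delta_{t+1}/\delta_t-1|\le20\eta L\qquad\text{for all }t\ge2 . \tag{15}
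$$
We have $\delta_2=2\gamma>0$. Suppose (15) holds before time $t$. Then $\delta_t>0$, and since $\eta\ell L$ is small, $\delta_i\le2\delta_t$ for $\max\{2,t-2\ell\}\le i\le t$. The action at time $t$ depends only on its latent and on states from times $t-2\ell,\dots,t$. So (1) gives
$$
|\delta_{t+1}-\delta_t|\le\eta\delta_t+L\cdot9\eta\cdot2\delta_t\le20\eta L\,\delta_t ,
$$
which proves (15). It follows that $\delta_i=(1+O(\eta\ell L))\delta_t$ whenever $i,t\ge2$ and $|i-t|\le2\ell$.

**Step 3: the difference grows.** Let $\mathcal E_t$ be the event that $|y_i^\pm|<r$ for all $i\le t$. Let $t>\ell$ be a decision time, and work on $\mathcal E_t$. The two windows have norm at most $9\eta r$. They differ by $\delta_t[p]$, up to an error of norm $O(\eta^2\ell L\delta_t)$. Since $\bar G_j$ is $L$-Lipschitz and $M$-smooth, and $Mr\le\eta$,
$$
\bar G_j(X_t^-)-\bar G_j(X_t^+)=\delta_t\nabla\bar G_j(0)[p]+O(\eta^2\ell L^2\delta_t).
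$$
Put $\xi=\delta_{t+h}/\delta_t-1$. Summing (1) over the chunk and using (14) and Step 2, we get
$$
\mathbb E[\xi\mid\text{past}]\ge\eta h\big(-1+4-O(\eta\ell L^2)\big)\ge2\eta h .
$$
By (15), $|\xi|\le40\eta Lh\le1/2$. In this range $(1+\xi)^{-1}\le1-\xi+2\xi^2$. For small $c_\circ$, therefore,
$$
\mathbb E[\delta_t/\delta_{t+h}\mid\text{past}]\le1-2\eta h+3200\,\eta^2L^2h^2\le e^{-\eta h}.
$$
Since $\mathcal E_{t+h}\subset\mathcal E_t$, this gives $\mathbb E[\mathbf 1_{\mathcal E_{t+h}}/\delta_{t+h}]\le e^{-\eta h}\,\mathbb E[\mathbf 1_{\mathcal E_t}/\delta_t]$.

Iterate from the first decision time $t_0>\ell$ to the last decision time $t_1\le H$. We have $t_1-t_0\ge H-3\ell$, and $\delta_{t_0}\ge\gamma$ by (6) and Step 2. On $\mathcal E_{t_1}$ we have $\delta_{t_1}<2r$. Hence
$$
\mathbb P[\mathcal E_{t_1}]\le2r\,\mathbb E[\mathbf 1_{\mathcal E_{t_1}}/\delta_{t_1}]\le\frac{2r}\gamma e^{-\eta(H-3\ell)}\le\frac{4r}{\gamma}e^{-\eta H}\le\frac12 .
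$$
Outside $\mathcal E_{t_1}$, one of $S^+$ and $S^-$ is at least $r$. The chosen $p$ has prior mass $1/2$, so the left side of (5) is at least $1/4$. ∎
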